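# By How Much Does Cokriging Outperform Kriging for Gaussian-Type Covariances on Intervals and Grids?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the infill limit of the ratio of the cokriging variance to the kriging variance for multivariate stationary processes observed without noise at arbitrary sites in a bounded interval. The spectral densities are assumed to decay like $\exp(-|\ell_i\omega|^\beta)$ with a common $\beta>1$, and the coherence matrix to be uniformly positive definite and convergent at high frequencies. If no auxiliary variable matches the primary one in both scale and asymptotic sample size, the limit is an explicit geometric mean that does not depend on the positions of the sites or the target. For two variables it is $(1-r^2)^\theta$, where $r^2$ is the limiting squared coherence. For Gaussian covariances with shared sites and unequal scales, $\theta=(2/\pi)\arctan(\ell_{\min}/\ell_{\max})$. For the bivariate proportional Gaussian model we also settle the excluded case, and characterize the sampling schemes that give no asymptotic gain. The geometric mean formula extends to Cartesian grids in any dimension for product spectra with constant coherence. Independence of the positions of the sites fails at $\beta=1$.

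*Key words and phrases:* Cokriging, Gaussian covariance, harmonic measure, infill asymptotics, Szegő's formula.

---

In their discussion of Genton and Kleiber (2015), Zhang and Cai (2015) asked how large the advantage of cokriging over kriging really is. They recalled that it is zero when the covariance functions are proportional and the variables share their sites. They then treated a proportional exponential model with correlation $r$, observed on a regular one-dimensional grid with twice as many auxiliary sites as primary sites, and showed that the ratio of the two prediction variances tends to $1-r^2/2$. In this note we compute the corresponding limit for a class of very smooth processes, with any number of variables, nonproportional covariances and arbitrary sites.

Parts of the theory have advanced since then. Bachoc et al. (2022) gave conditions for the equivalence of multivariate Gaussian measures, and so extended univariate results on misspecified prediction (Stein, 1999) to bivariate Matérn and Wendland models. Lim and Wu (2022) compared kriging with cokriging under specified covariance and sampling conditions. Chen, Fan and Wang (2026) bounded the gain in proportional models in terms of the geometry of a finite design.

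Exact efficiencies appear to be unknown for the Gaussian, or squared-exponential, covariance. This is a standard model in computer experiments, where the data are free of noise and the outputs usually share their sites. Nonproportional convolution models (Ver Hoef and Barry, 1998) are used there so that one output can help to predict another, and the empirical record is mixed (Fricker, Oakley and Urban, 2013; Kleijnen and Mehdad, 2014). Yarotsky (2013) obtained interpolation error formulas at arbitrary sites for a single variable. We address three questions about several variables:

- With shared sites, can a nonproportional model give a gain that persists as the data accumulate?
- Which features of the model and of the sampling scheme determine the size of the gain?
- In a proportional model, exactly which sampling schemes give no gain?

A classical result of time series analysis indicates the form of the answer. Give the unit circle $\{e^{\mathrm i\vartheta}\}$ its uniform probability measure. Let $H_-$ and $H_+$ be the closed spans in $L^2$ of the functions $e^{\mathrm ik\vartheta}$ with $k<0$ and $k\ge0$, respectively. If a weight $w$ is bounded away from zero and infinity, Szegő's formula (Grenander and Szegő, 1958) states that

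$$
\min_{f\in1+H_-}\int|f|^2w=\exp\int\log w. \tag{1}
$$

We will see that the efficiency of kriging is a geometric mean of this kind, although our sites are neither ordered in time nor regularly spaced.

Let $(Y_1,\dots,Y_p)$ be a real stationary Gaussian process on $\mathbb R$ with mean zero and

$$
\operatorname{Cov}\{Y_i(x),Y_j(x+h)\}=\int e^{\mathrm i\omega h}M_{ij}(\omega)\,e^{-(|\ell_i\omega|^\beta+|\ell_j\omega|^\beta)/2}\,d\omega. \tag{2}
$$

Here $\beta>1$ and $\ell_i>0$. We assume that the eigenvalues of the Hermitian matrix $M(\omega)=\overline{M(-\omega)}$ are bounded away from zero and infinity, and that $M(\omega)\to V$ as $\omega\to+\infty$. For $S\subset\{2,\dots,p\}$, write

$$
V_{1\cdot S}=V_{11}-V_{1S}V_{SS}^{-1}V_{S1}=V_{11}(1-r_S^2),\qquad r_\varnothing=0.
$$

Thus $r_S^2$ is the squared multiple coherence, at high frequencies, of $Y_1$ with the variables in $S$.

The variable $Y_i$ is observed on a set $X_i\subset[-L,L]$ of $n_i$ distinct sites, with $n_1=n$. We predict $Y_1(s)$ at some $s\in[-L,L]\setminus X_1$. The number $L$ is fixed, while the sets $X_i$ and the target $s$ may change arbitrarily with $n$. The relative efficiency of kriging is

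$$
\mathrm{RE}_n=\frac{\operatorname{Var}\{Y_1(s)\mid Y_i(x),\ x\in X_i,\ i=1,\dots,p\}}{\operatorname{Var}\{Y_1(s)\mid Y_1(x),\ x\in X_1\}}.
$$

Suppose that $n_i/n\to\kappa_i\in(0,\infty)$. Define

$$
\rho(t)=\frac\beta\pi\int_{|t|}^1\frac{y^{\beta-1}\,dy}{\sqrt{y^2-t^2}},\qquad
\rho_i(t)=\frac{\kappa_i}{b_i}\,\rho\Big(\frac t{b_i}\Big),\qquad b_i=\kappa_i^{1/\beta}\frac{\ell_1}{\ell_i}, \tag{3}
$$

with $\rho=0$ outside $[-1,1]$, and put $S(t)=\{i\ge2:\rho_i(t)>\rho(t)\}$. The function $\rho=\rho_1$ is the Ullman density of weighted approximation theory (Saff and Totik, 1997).

**Theorem 1.** *Under these assumptions, suppose that $(\kappa_i,\ell_i)\ne(1,\ell_1)$ for every $i\ge2$. Then*

$$
\lim_{n\to\infty}\mathrm{RE}_n=\exp\left\{\int_{-1}^1\log\big(1-r_{S(t)}^2\big)\frac{dt}{\pi\sqrt{1-t^2}}\right\}. \tag{4}
$$

Because the sites and the target are arbitrary, the convergence is uniform in them. The same limit therefore holds for ratios of integrated or maximal prediction variances. The sites need not become dense, and different variables may be observed on disjoint intervals.

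For $p=2$ the limit is $(1-r^2)^\theta$, where $r=r_{\{2\}}$ and $\theta$ is the arcsine measure of $\{t\in(-1,1):\rho_2(t)>\rho(t)\}$. If $\kappa_2=1$ and $\ell_2\ne\ell_1$, comparison of the densities near $0$ and near $1$ shows that $0<\theta<1$. Shared sites then give a persistent gain exactly when $r\ne0$.

Consider the bivariate Gaussian convolution model

$$
C_{ij}(h)=\sigma_{ij}\exp\Big\{-\frac{h^2}{2(\ell_i^2+\ell_j^2)}\Big\},\qquad
r^2=\frac{\sigma_{12}^2(\ell_1^2+\ell_2^2)}{2\sigma_{11}\sigma_{22}\ell_1\ell_2}<1.
$$

It has the form (2) with $\beta=2$ and constant $M$. Here $\rho(t)=(2/\pi)\sqrt{1-t^2}$. With $\lambda=\ell_2^2/\ell_1^2$, the inequality $\rho_2(\cos\vartheta)>\rho(\cos\vartheta)$ becomes $\lambda\cos^2\vartheta+\lambda^{-1}\sin^2\vartheta<\kappa_2$. If $\Lambda=\max(\lambda,1/\lambda)>1$, we obtain

$$
\theta=\frac2\pi\arcsin\sqrt{\frac{\kappa_2\Lambda-1}{\Lambda^2-1}},\qquad \Lambda^{-1}\le\kappa_2\le\Lambda.
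$$

Below this range the auxiliary data are asymptotically useless, and above it the efficiency stays at $1-r^2$. For equal sample sizes and unequal scales,

$$
\lim_{n\to\infty}\mathrm{RE}_n=(1-r^2)^{(2/\pi)\arctan(\ell_{\min}/\ell_{\max})}. \tag{5}
$$

Some values of (5) are given below.

| $\ell_{\max}/\ell_{\min}$ | $\downarrow1$ | $2$ | $4$ |
|---|---|---|---|
| $r=0.5$ | 0.866 | 0.919 | 0.956 |
| $r=0.9$ | 0.436 | 0.613 | 0.772 |

As the scales approach each other, (5) tends to $\sqrt{1-r^2}$. Yet with equal scales and shared sites, $\mathrm{RE}_n=1$ for every $n$. The classical identity between kriging and cokriging is therefore unstable in this model: an arbitrarily small difference of scales produces a limiting gain that is not small.

We turn to the proof of (4). The plan is to show that the observations of $Y_i$ resolve a definite region of the frequency–position plane, and that the prediction error is spread over the boundary of the primary region according to harmonic measure. The tools are weighted potential theory (Saff and Totik, 1997) and windowed Fourier transforms with their limit measures (Zworski, 2012). Harmonic measure arises in a related way for Bergman kernels (Hedenmalm and Wennman, 2020). Below, $c$ and $C$ denote positive constants that do not depend on $n$.

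We first collect the properties of $\rho$. It is the mixture of the arcsine densities on $[-y,y]$ with weight $\beta y^{\beta-1}$, $0<y<1$. The corresponding mixture of Green functions is

$$
g(\zeta)=\int_0^1\beta y^{\beta-1}\log\bigg|\frac{\zeta+\sqrt{\zeta^2-y^2}}{y}\bigg|\,dy=\int\log|\zeta-t|\,\rho(t)\,dt+\text{const},
$$

where the branch makes the first logarithm nonnegative. Put $Q(t)=\gamma|t|^\beta$, with $\gamma=\int_0^1\beta y^{\beta-1}\operatorname{arccosh}(1/y)\,dy$. The first expression for $g$ shows that $g=Q$ on $[-1,1]$ and $g<Q$ on the rest of $\mathbb R$.

A change of variable gives $\rho(t)=(\beta/\pi)\int_0^{\sqrt{1-t^2}}(t^2+x^2)^{\beta/2-1}dx$. Hence $\rho$ is positive on $(-1,1)$, real analytic on $(0,1)$ and, since $\beta>1$, Hölder continuous on $\mathbb R$. Fix $\alpha\in(0,1)$ such that $\rho$ and $Q'$ are locally $\alpha$-Hölder. By the Plemelj–Privalov theorem, $G(\zeta)=\int\rho(t)(\zeta-t)^{-1}dt$ is bounded and $\alpha$-Hölder up to the real axis from either side, with $\operatorname{Im}G(t\pm\mathrm i0)=\mp\pi\rho(t)$. Since $\nabla g=(\operatorname{Re}G,-\operatorname{Im}G)$, the function $g$ is Lipschitz, and

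$$
G(t\pm\mathrm i0)=Q'(t)\mp\mathrm i\pi\rho(t),\qquad |t|\le1, \tag{6}
$$

$$
g(t+\mathrm iy)=g(t)+\pi\rho(t)|y|+O(|y|^{1+\alpha}),\qquad t\in\mathbb R. \tag{7}
$$

Now rescale frequency by $\omega=at$, where $(\ell_1a)^\beta=2\gamma n$. Put $Q_i=(\ell_i/\ell_1)^\beta Q$ and $M_n(t)=M(at)$. Represent $Y_i(x)$ by the element of $L^2(\mathbb R;\mathbb C^p)$ whose only nonzero coordinate is the $i$th, equal to

$$
e^{\mathrm in\xi t-nQ_i(t)},\qquad \xi=ax/n. \tag{8}
$$

A linear combination represented by $v$ has variance $a\langle M_nv,v\rangle$. Since the covariances are real, allowing complex coefficients does not change any prediction variance. Because $\beta>1$, the numbers $\xi$ in (8) tend to zero uniformly for $|x|\le L$.

Let $H_i\subset L^2(\mathbb R)$ be the span of the functions (8) for $x\in X_i$. Let $k_s$ be the function (8) for $Y_1(s)$. Put $H_1^+=H_1+\mathbb Ck_s$, and $H_i^+=H_i$ for $i\ge2$.

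Take $\delta=n^{-1+\alpha/3}$, so that $n\delta=n^{\alpha/3}$ and $n(\delta\log n)^{1+\alpha}\to0$. With $\phi(x)=(\pi\delta^2)^{-1/4}e^{-x^2/(2\delta^2)}$, define

$$
Tv(t,\xi)=\Big(\frac n{2\pi}\Big)^{1/2}\int v(t+x)\phi(x)e^{-\mathrm in\xi x}\,dx.
$$

By Plancherel's theorem, $T$ is an isometry of $L^2(\mathbb R)$ into $L^2(\mathbb R^2)$. More generally, if $\phi(x)$ is replaced by a window $\phi_t(x)$, the resulting operator into $L^2(I\times\mathbb R)$, for $I\subset\mathbb R$, has squared norm at most

$$
\int\sup_{t\in I}|\phi_t(x)|^2\,dx. \tag{9}
$$

The region resolved by the $i$th variable is

$$
E_i=\{(t,\xi):|t|\le b_i,\ |\xi|\le\pi\rho_i(t)\}.
$$

**Lemma 1.** *Let $H$ be $H_i$ or $H_i^+$. Uniformly over unit vectors $v\in H$ and $u\perp H$,*

*(a) $\int_{\mathbb R^2\setminus U}|Tv|^2\to0$ for every open $U\supset E_i$;*

*(b) $\int_K|Tu|^2\to0$ for every compact $K$ in the interior of $E_i$.*

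*Proof.* In this proof we write $Q,\rho,b,\kappa,E$ for $Q_i,\rho_i,b_i,\kappa_i,E_i$, and $g$ for $\kappa_ig(\cdot/b_i)$. Then $g\le Q$ on $\mathbb R$, with equality exactly on $[-b,b]$. By (7), uniformly for bounded $t$, $|x|\le\delta\log n$ and $|y|\le\delta$,

$$
ng(t+x+\mathrm iy)\le n\{Q(t)+Q'(t)x+\pi\rho(t)|y|\}+o(1). \tag{10}
$$

This is an equality when $t$ stays in a compact subset of $(-b,b)$. Let $T^\pm$ be the transforms with windows

$$
\phi(x)\,1(|x|\le\delta\log n)\exp\big[\pm n\{Q(t+x)-Q(t)-Q'(t)x\}\big].
$$

The exponent tends to zero uniformly on the support of the window. By (9), $T-T^\pm$ has norm $o(1)$ as an operator into $L^2(I\times\mathbb R)$ for bounded $I$.

We first prove (a) and (b) with $H$ replaced by $\mathcal P_\kappa=\{Pe^{-nQ}:P\text{ a polynomial of degree at most }\kappa n\}$.

Let $v=Pe^{-nQ}\in\mathcal P_\kappa$, and let $v_*$ be the maximum of $|v|$ on $[-b,b]$. The maximum principle for $\log|P|-ng$ outside $[-b,b]$ gives $|P|\le v_*e^{ng}$ on $\mathbb C$. Cauchy's estimate on circles of radius $1/n$ then gives $|v'|\le Cnv_*$ on $[-b,b]$, so that $v_*^2\le Cn\|v\|^2$. Thus

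$$
|P(\zeta)|\le C\sqrt n\,e^{ng(\zeta)}\|v\|,\qquad\zeta\in\mathbb C. \tag{11}
$$

Let $\|v\|=1$ and fix $\varepsilon>0$. On $|t|\ge b+\varepsilon$ we have $Q-g\ge c|t|^\beta$, so the mass of $|v|^2$ there tends to zero. So does the mass of $|Tv|^2$ on $|t|\ge b+2\varepsilon$.

For the remaining $t$, the integrand of $T^+v$ is the entire function

$$
P(t+w)e^{-nQ(t)-nQ'(t)w}\,\phi(w)e^{-\mathrm in\xi w}.
$$

By (10) and (11), the product of its first two factors is at most $C\sqrt n\,e^{n\pi\rho(t)|\operatorname{Im}w|}$ in modulus when $|\operatorname{Re}w|\le\delta\log n$ and $|\operatorname{Im}w|\le\delta$. Suppose that $\eta=|\xi|-\pi\rho(t)\ge\varepsilon$. Replace the segment of integration by the other three sides of the rectangle that reaches $\operatorname{Im}w=-\delta\operatorname{sign}\xi$. This gives

$$
|T^+v(t,\xi)|\le n^C\big\{e^{-n\delta\eta}+\eta^{-1}e^{-(\log n)^2/2}\big\}.
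$$

The integral of the square of this bound over $\eta\ge\varepsilon$ tends to zero. As $\varepsilon$ is arbitrary, (a) holds for $\mathcal P_\kappa$.

Next let $u\perp\mathcal P_\kappa$ be a unit vector, and put

$$
R(\zeta)=\frac1{2\pi\mathrm i}\int\frac{u(t)e^{-nQ(t)}}{t-\zeta}\,dt.
$$

If $\deg P\le\kappa n$, orthogonality gives $2\pi\mathrm i\,P(\zeta)R(\zeta)=\int uPe^{-nQ}(t-\zeta)^{-1}dt$. Therefore

$$
|P(\zeta)R(\zeta)|\le C|\operatorname{Im}\zeta|^{-1/2}\sup_{\mathbb R}|P|e^{-nQ}.
$$

Choose $P$ with zeros $t_j-\mathrm i/n$, $1\le j\le\kappa n$, where $n\int_{-b}^{t_j}\rho=j$ and $t_j\in[-b,b]$. The distribution functions of the counting measure of the $t_j$ and of $n\rho(t)\,dt$ differ by at most one. Integrate $\log|\zeta+\mathrm i/n-t|$ by parts against the difference of these measures, and use that $g$ is Lipschitz. For a suitable leading coefficient, we get

$$
\big|\log|P(\zeta)|-ng(\zeta)\big|\le C\log(n+|\zeta|),\qquad\operatorname{Im}\zeta\ge0.
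$$

In particular, $\sup_{\mathbb R}|P|e^{-nQ}\le n^C$. Using the conjugate polynomial in the lower half-plane, we conclude that

$$
|R(\zeta)|\le n^C|\operatorname{Im}\zeta|^{-1/2}e^{-ng(\zeta)}
$$

for all nonreal $\zeta$ in a bounded set.

Now $ue^{-nQ}=R_+-R_-$, the difference of the $L^2$ boundary values of $R$. The integrand of $T^-u$ is thus

$$
(R_+-R_-)(t+x)\,e^{nQ(t)+nQ'(t)x}\,\phi(x)e^{-\mathrm in\xi x}.
$$

Move the contour of the term $R_\pm$ to $\operatorname{Im}w=\pm\delta$, as before. The singularity $|\operatorname{Im}w|^{-1/2}$ is integrable on the vertical sides. On $K$ we have $|\xi|\le\pi\rho(t)-c$ and equality in (10). Hence $|T^-u|\le n^C\{e^{-cn\delta}+e^{-(\log n)^2/2}\}$ on $K$, which proves (b) for $\mathcal P_\kappa$.

It remains to pass from polynomials to $H$. This step is a version, with growing degree, of the flat limit of Driscoll and Fornberg (2002). We claim that, for each small $\varepsilon>0$, unit vectors of $H$ lie within $o(1)$ of $\mathcal P_{\kappa+\varepsilon}$, and unit vectors of $\mathcal P_{\kappa-\varepsilon}$ lie within $o(1)$ of $H$. The second statement implies that unit vectors of $H^\perp$ lie within $o(1)$ of $\mathcal P_{\kappa-\varepsilon}^\perp$. Since $b$ and $\rho(t)$ depend continuously on $\kappa$, uniformly in $t$, the claim implies the lemma.

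Let $\xi_1,\dots,\xi_m$ be the exponents defining $H$. Then $m/n\to\kappa$ and $\epsilon_n=\max|\xi_j|\to0$. Expand $\sum_jw_je^{\mathrm in\xi_jt}=\sum_lc_lt^l$. The Vandermonde matrix is invertible, so $c_0,\dots,c_{m-1}$ can be prescribed freely.

For $l\ge m$, Newton's formula shows that the polynomial interpolating $x^l$ at the nodes $n\xi_j$ has $k$th coefficient bounded by

$$
\sum_j\binom lj\binom jk(n\epsilon_n)^{l-k}\le3^l(n\epsilon_n)^{l-k}.
$$

Since $k!/l!\le(e/l)^{l-k}$, it follows that $|c_l|\le3^l\sum_{k<m}(en\epsilon_n/l)^{l-k}|c_k|$. Also $\|t^le^{-nQ}\|\le(Cl/n)^l$ and $(l/n)^k\le e^{lk/n}\le C^l$. Therefore

$$
\|c_lt^le^{-nQ}\|\le C^l\sum_{k<m}\epsilon_n^{\,l-k}|c_k|,\qquad l\ge m. \tag{12}
$$

Given an element of $H$, let $P$ be its Taylor series $\sum c_lt^l$ truncated at degree $(\kappa+\varepsilon)n$. Given instead $Pe^{-nQ}\in\mathcal P_{\kappa-\varepsilon}$, take the element of $H$ whose first $m$ coefficients agree with those of $P$. In both cases, only terms of (12) with $l-k\ge cl$ contribute to the difference. Its norm is therefore at most

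$$
m\sum_{l\ge m}(C\epsilon_n^c)^l\max_{k<m}|c_k|.
$$

By (11) on the unit circle, $\max_{k<m}|c_k|\le C^n\|Pe^{-nQ}\|$. The difference is thus $o(1)\|Pe^{-nQ}\|$, and the claim is proved. ∎

We can now complete the proof of Theorem 1. For $0\le\tau\le1$, put $M_n^\tau=(1-\tau)I+\tau M_n$ and $V^\tau=(1-\tau)I+\tau V$. Let

$$
J_n(\tau)=\min\{\langle M_n^\tau v,v\rangle:v_1\in k_s+H_1,\ v_i\in H_i\text{ for }i\ge2\}.
$$

The cokriging variance is $aJ_n(1)$, and $J_n(0)$ does not involve the auxiliary variables. We will show that

$$
\log\frac{J_n(1)}{J_n(0)}\to\int_{-1}^1\log V_{1\cdot S(t)}\,\frac{dt}{\pi\sqrt{1-t^2}}. \tag{13}
$$

For $p=1$ the right side is $\log V_{11}$. Subtracting that case from the general one gives (4).

Fix $\tau\in(0,1)$. Let $v$ be the minimizer, rescaled so that $\langle M_n^\tau v,v\rangle=1$, and put $u=M_n^\tau v$. Both vectors are bounded in norm, and the normal equations say that $u_i\perp H_i$ for all $i$. Differentiating the finite-dimensional quadratic minimum gives

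$$
\frac d{d\tau}\log J_n(\tau)=\langle(M_n-I)v,v\rangle=\frac{1-\|v\|^2}\tau. \tag{14}
$$

The middle expression is bounded uniformly in $n$ and $\tau$. It therefore suffices to find the limit of $\|v\|^2$.

By Lemma 1(a), we may pass to a subsequence along which, against bounded continuous test functions,

$$
(Tv)(Tv)^*\,dt\,d\xi\to W,\qquad Tv_i\,\overline{Tu_i}\,dt\,d\xi\to\mu_i.
$$

Here $W$ is a positive semidefinite matrix measure and the $\mu_i$ are complex measures. By Lemma 1 and the Cauchy–Schwarz inequality, $\mu_i$ is supported on the curve $\Gamma_i=\partial E_i$.

We next compute moments of $\mu_i$. Define

$$
Z_i=-\frac{\mathrm i}n\frac d{dt}-\mathrm iQ_i'(t),\qquad z_i(t,\xi)=\xi-\mathrm iQ_i'(t).
$$

The function (8) is an eigenfunction of $Z_i$ with eigenvalue $\xi$, so $Z_i$ maps $H_i^+$ into itself. Let $K$ be a compact rectangle containing all the sets $E_i$ in its interior. Integration by parts, (9) and $n\delta\to\infty$ give

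$$
\|TZ_if-z_iTf\|_{L^2(K)}=o(1)\|f\|,\qquad f\in H_i^+. \tag{15}
$$

By Lemma 1(a), $\|Z_if\|\le2\|TZ_if\|_{L^2(K)}\le C\|f\|$ for large $n$. We may therefore iterate (15). Applying Lemma 1(a) to $Z_i^kv_i$, we get $\langle Z_i^kv_i,u_i\rangle\to\int z_i^k\,d\mu_i$ for each $k\ge0$.

For $i\ge2$ these inner products vanish, and hence $\langle v_1,u_1\rangle=1$. For $i=1$ we have $\{Z_1^k-(as/n)^k\}v_1\in H_1$, so the inner product is $(as/n)^k$. Consequently, for every polynomial $P$,

$$
\int P(z_1)\,d\mu_1=P(0),\qquad\int P(z_i)\,d\mu_i=0\quad(i\ge2). \tag{16}
$$

The map $z_i$ is a homeomorphism of $\mathbb R^2$ onto $\mathbb C$, and it takes $\Gamma_i$ to a Jordan curve around $0$. We use two theorems of Walsh (see Gamelin, 1969, Chapter II). First, a function continuous on a closed Jordan domain and analytic inside is a uniform limit of polynomials. Second, the real parts of polynomials are dense among the real continuous functions on the boundary.

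The Riemann map of a Jordan domain extends to a homeomorphism of the closures. It thus provides a function covered by the first theorem that equals $1$ at a chosen boundary point and has modulus less than $1$ elsewhere. Applying (16) to its powers shows that no $\mu_i$ has an atom.

If $\Gamma_i\cap\Gamma_j$ is uncountable, analyticity gives $\rho_i=\rho_j$ on $[0,\min(b_i,b_j)]$. Then $b_i=b_j$ and $\kappa_i=\kappa_j$, so $\ell_i=\ell_j$. Hence two of the curves either coincide or meet in a countable set. By hypothesis, $\Gamma_1$ coincides with none of the others.

Let $\mu=\sum_i\mu_i$. It has total mass one and no atoms, so it gives no mass to the line $t=0$. For a continuous, compactly supported $\chi(t)\ge0$, (9) gives

$$
\int\chi\,d\mu=\lim\langle\chi v,M_n^\tau v\rangle\ge c\int\chi\,d\operatorname{tr}W.
$$

Thus $W$ also gives no mass to that line. Locally on $t>0$, (9) and the convergence of $M$ give $Tu=V^\tau Tv+o(1)$ in $L^2$. Hence $\mu=\operatorname{tr}(V^\tau W)$ there. On $t<0$ the same holds with the conjugate matrix, which has the same Schur complements; we leave this conjugation implicit. It follows that $\mu$ is a probability measure and that $\mu\ge c\operatorname{tr}W$.

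For $i\ge2$, the mass $\mu(\Gamma_i)$ is the sum of the total masses of those $\mu_j$ for which $\Gamma_j=\Gamma_i$. It is zero by (16). Therefore $\mu$ is carried by $\Gamma_1$ and equals $\mu_1$.

By Walsh's second theorem, only one probability measure on $\Gamma_1$ satisfies the first identity in (16). To identify it, note that $-\mathrm iG\{(\zeta+\zeta^{-1})/2\}$ is analytic in the unit disc, vanishes at $0$ and extends continuously to the circle. By (6), its values at $e^{\pm\mathrm i\vartheta}$ are the values of $z_1$ at the two points of $\Gamma_1$ with $t=\cos\vartheta$. The mean value property shows that the induced image of the uniform measure satisfies (16). Under $\mu$, therefore, $t$ has the arcsine law.

Finally, consider a point of $\Gamma_1$ that lies on no other curve and has $0<|t|<1$. If $i\in S(t)$, the point is interior to $E_i$. By Lemma 1(b), the $i$th row of $V^\tau W$ vanishes near it. If $i\ge2$ and $i\notin S(t)$, the point is outside $E_i$. By Lemma 1(a), the $i$th row of $W$ vanishes near it.

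The columns of $dW/d\mu$ are thus, almost everywhere, multiples of the unique vector $w$ that is supported on $\{1\}\cup S(t)$ and satisfies $w_1=1$ and $(V^\tau w)_i=0$ for $i\in S(t)$. Among vectors with this support and first coordinate $1$, it minimizes $w^*V^\tau w$, and the minimum is $V^\tau_{1\cdot S(t)}$. Since $\operatorname{tr}(V^\tau\,dW/d\mu)=1$, we have $dW/d\mu=ww^*/V^\tau_{1\cdot S(t)}$. As $\|v\|^2\to\operatorname{tr}W(\mathbb R^2)$, the quantity (14) converges to

$$
\int\frac1\tau\bigg(1-\frac{|w|^2}{V^\tau_{1\cdot S(t)}}\bigg)d\mu=\int_{-1}^1\frac d{d\tau}\log V^\tau_{1\cdot S(t)}\,\frac{dt}{\pi\sqrt{1-t^2}}.
$$

This limit does not depend on the subsequence. Integration over $\tau$, with bounded convergence, proves (13) and Theorem 1. ∎

Theorem 1 leaves out an auxiliary variable with the same scale as the primary one and asymptotically the same sample size. For the proportional Gaussian model we can treat that case as well. Let

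$$
C_{ij}(h)=\sigma_{ij}e^{-h^2/2},\quad i,j=1,2,\qquad r=\frac{\sigma_{12}}{\sqrt{\sigma_{11}\sigma_{22}}},\quad0<|r|<1. \tag{17}
$$

Write $\bar x_i$ for the mean of the sites in $X_i$, and $s_i^2=n_i^{-1}\sum_{x\in X_i}(x-\bar x_i)^2$ for their variance. Put

$$
\Delta_n=n_2-n,\qquad A_n=\sqrt n\,(\bar x_2-\bar x_1),\qquad B_n=s_2^2-s_1^2,
$$

and let $\Pi_-$ be the orthogonal projection onto $H_-$.

**Theorem 2.** *In model (17), let the sites and the target $s\notin X_1$ lie in a fixed bounded interval, and let $n,n_2\to\infty$.*

*(i) If $(\Delta_n,A_n,B_n)$ has a finite limit $(\Delta,A,B)$, then*

$$
\mathrm{RE}_n\to\min_{f\in1+H_-}\big\{\|f\|^2-r^2\|\Pi_-(e^{-\mathrm i\psi}f)\|^2\big\},\qquad\psi(\vartheta)=\Delta\vartheta+2A\sin\vartheta+B\sin2\vartheta. \tag{18}
$$

*This limit is $1$ if and only if $\Delta\le0$ and $A=B=0$.*

*(ii) If $|\Delta_n|+|A_n|\to\infty$ and $\Delta_n/(2|A_n|)\to\eta\in[-\infty,\infty]$, then $\mathrm{RE}_n\to(1-r^2)^\theta$. Here $\theta=0$ for $\eta\le-1$, $\theta=1$ for $\eta\ge1$, and $\theta=\frac12+\frac1\pi\arcsin\eta$ otherwise.*

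Since $B_n$ is bounded, every sequence of sampling schemes has a subsequence of one of these two types. Thus $\mathrm{RE}_n\to1$ exactly when every subsequence of type (i) has $\Delta\le0$ and $A=B=0$, and every subsequence of type (ii) has $\eta\le-1$.

For example, let $X_1$ be an equispaced grid on $[0,1]$. If $X_2$ is this grid shifted by half its spacing, there is no asymptotic gain, although the two designs interleave perfectly. Adding a single further auxiliary site changes the limit to $1-r^2$. Shifting the grid by a fixed nonzero distance instead gives the limit $\sqrt{1-r^2}$.

To prove Theorem 2 we work in the Fock space of entire functions with orthonormal basis $e_k=z^k/\sqrt{k!}$, $k\ge0$. The vectors $k_x=e^{xz-x^2/2}$ satisfy $\langle k_x,k_y\rangle=e^{-(x-y)^2/2}$, and $f\perp k_x$ means $f(x)=0$. Let $\Pi_X$ be the projection onto the span of $\{k_x:x\in X\}$. Write $\Pi_1,\Pi^+,\Pi_2$ for the projections belonging to $X_1$, $X_1\cup\{s\}$ and $X_2$, and let $f_0$ be a unit vector in the range of $\Pi^+-\Pi_1$. Minimizing first over the auxiliary weights gives

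$$
\mathrm{RE}_n=\min_{f\in f_0+\operatorname{Ran}\Pi_1}\{\|f\|^2-r^2\|\Pi_2f\|^2\}=\big\langle(I-r^2\Pi^+\Pi_2\Pi^+)^{-1}f_0,f_0\big\rangle^{-1}. \tag{19}
$$

Suppose that the three projections converge strongly and that the limit of $\Pi^+-\Pi_1$ has rank one. Then $f_0$ converges in norm up to a phase, and the Neumann series shows that (19) converges to the same expression in the limiting projections.

We embed the Fock space in $L^2$ of the circle by $e_k\mapsto\zeta^{k-m}$, where $\zeta=e^{\mathrm i\vartheta}$ and $m$ is an integer. Each projection is extended by the identity on the orthogonal complement of the image, which leaves (19) unchanged. Let $N$ be the operator defined by $Ne_k=ke_k$.

**Lemma 2.** *Let $X$ consist of $m\to\infty$ points in a fixed bounded interval, with $m^{-1/2}\sum_{x\in X}x\to A$ and $m^{-1}\sum_{x\in X}x^2\to B$. Under the embedding $e_k\mapsto\zeta^{k-m}$, the operator $I-\Pi_X$ converges strongly to the projection onto $e^{\mathrm i(2A\sin\vartheta+B\sin2\vartheta)}H_+$. Moreover, for large $m$ and all integers $K\ge1$,*

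$$
\|(I-\Pi_X)1(N<m-K)\|+\|\Pi_X1(N\ge m+K)\|\le CK2^{-K}. \tag{20}
$$

*Proof.* Put $q(z)=\prod_{x\in X}(1-x/z)=\sum_{j\ge0}q_jz^{-j}$, and expand $1/q(z)=\sum_{j\ge0}q_j'z^{-j}$ for large $|z|$. Uniformly on $|\zeta|=1/4$,

$$
q(\sqrt m\,\zeta)\to h(\zeta)=\exp(-A\zeta^{-1}-B\zeta^{-2}/2).
$$

Hence $|q_j|+|q_j'|\le C(\sqrt m/4)^j$, and $q_jm^{-j/2}$ converges to the corresponding coefficient of $h$.

For $k\ge m$ and $j\le k$ we have $z^{-j}e_k=\{(k-j)!/k!\}^{1/2}e_{k-j}$. The numerical factor is at most $(e/m)^{j/2}$, and it is asymptotic to $m^{-j/2}$ when $j$ and $k-m$ are fixed. Define $\mathcal Gf=q\cdot1(N\ge m)f$. This operator is a sum of weighted shifts, the $j$th of which has norm at most $C2^{-j}$. Thus $\mathcal G$ and $\mathcal G^*$ converge strongly to $h(I-\Pi_-)$ and its adjoint.

Every $\mathcal Gf$ vanishes on $X$. Conversely, if $f$ in the Fock space vanishes on $X$, then $f/q$ is entire with a zero of order at least $m$ at the origin. Its Taylor series consists of the terms of degree at least $m$ in $\sum_jq_j'z^{-j}f$, so the same estimate gives $\|f/q\|\le C\|f\|$. Hence $\mathcal G$ maps $H_+$ onto $\operatorname{Ran}(I-\Pi_X)$ with uniformly bounded inverse. It follows that

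$$
I-\Pi_X=\mathcal G(\mathcal G^*\mathcal G+\Pi_-)^{-1}\mathcal G^*
$$

converges strongly to the projection onto $hH_+$. On the circle, $\bar h$ and $1/\bar h$ are boundary values of bounded analytic functions. Therefore $hH_+=(h/\bar h)H_+$, which is the stated space.

Only the shifts with $j>K$ contribute to $1(N<m-K)\mathcal G$, and this bounds the first term of (20). If $f=1(N\ge m+K)f$, then

$$
\mathcal G\sum_{j\le K}q_j'z^{-j}f-f=\sum_{j\le K,\ l+j>K}q_lq_j'z^{-l-j}f.
$$

The right side has norm at most $CK2^{-K}\|f\|$. Since $\Pi_X\mathcal G=0$, this bounds the second term. ∎

Now translate the sites and the target so that $\bar x_1=0$, and pass to a subsequence along which $s_1^2\to B_1$ and $s_2^2$ converges. Use the embedding $e_k\mapsto\zeta^{k-n}$, followed by multiplication by $e^{-\mathrm iB_1\sin2\vartheta}$. By Lemma 2, $\Pi_1\to\Pi_-$, and $\Pi^+-\Pi_1$ converges to the projection onto the constants.

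In case (i), Lemma 2 also gives $\Pi_2\to e^{\mathrm i\psi}\Pi_-e^{-\mathrm i\psi}$, and (18) follows from (19). If $\Pi_-e^{-\mathrm i\psi}\ne0$, the choice $f=1$ shows that the limit is below $1$. Otherwise the expression being minimized is at least $1+(1-r^2)\|f-1\|^2$, and the limit is $1$. The function

$$
e^{-\mathrm i\psi}=\zeta^{-\Delta}\exp\{-A(\zeta-\zeta^{-1})-B(\zeta^2-\zeta^{-2})/2\}
$$

has no negative Laurent coefficients exactly when $A=B=0$ and $\Delta\le0$. This proves (i).

For case (ii) we need a standard fact. Suppose that $D_n$ are self-adjoint, that $D$ is bounded and self-adjoint, and that $D_nf\to Df$ for all $f$ in a dense subspace. The resolvent identity gives strong resolvent convergence. The spectral projections of $D_n$ then converge strongly to those of $D$ on every interval whose finite endpoints are not eigenvalues of $D$ (Reed and Simon, 1980, Theorems VIII.20 and VIII.24).

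The unitary map $k_x\mapsto k_{x+\bar x_2}$ conjugates $N=z\partial_z$ to

$$
N'=(z-\bar x_2)(\partial_z-\bar x_2)=N-\bar x_2(z+\partial_z)+\bar x_2^2.
$$

Applying Lemma 2 to $X_2-\bar x_2$ shows that (20) holds with $\Pi_2,N',n_2$ in place of $\Pi_X,N,m$. Put $d_n=|\Delta_n|+2|A_n|$ and $D_n=(N'-n_2)/d_n$, extended by $-1$ off the embedded space. Along a further subsequence, $(\Delta_n,A_n)/d_n\to(\Delta',A')$. Since $(z+\partial_z)e_k=\sqrt{k+1}\,e_{k+1}+\sqrt k\,e_{k-1}$, we have

$$
D_nf\to-(\Delta'+2A'\cos\vartheta)f
$$

whenever $e^{\mathrm iB_1\sin2\vartheta}f$ is a trigonometric polynomial. This computation also underlies the arcsine limit for displaced number states; see Abreu and Shirai (2026).

For $0<\varepsilon<1$, (20) and $d_n\to\infty$ give, in operator norm,

$$
\Pi_2=1(D_n<-\varepsilon)+\Pi_2\,1(|D_n|\le\varepsilon)+o(1).
$$

The limit of $D_n$ has no eigenvalue in $(-1,1)$. Letting $n\to\infty$ and then $\varepsilon\to0$, we find that $\Pi_2$ converges strongly to multiplication by the indicator of $\{\Delta'+2A'\cos\vartheta>0\}$. This set has measure $\theta$. By (19) and Szegő's formula (1), $\mathrm{RE}_n\to(1-r^2)^\theta$. This proves Theorem 2. ∎

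The same argument shows that the condition $\beta>1$ cannot be dropped from Theorem 1. Consider $C_{ij}(h)=\sigma_{ij}\operatorname{sech}h$ with $0<|r|<1$. Its spectral density is proportional to $\operatorname{sech}(\pi\omega/2)$, so it has the form (2) with $\beta=1$. Let $s=0$, and suppose that the counting measures of $X_1$ and $X_2$, divided by $n$, converge weakly to distinct finite measures $\nu_1$ and $\nu_2$. We claim that $\mathrm{RE}_n\to(1-r^2)^\theta$, where $\theta$ is now the measure of the set on which

$$
F(\vartheta)=\int\frac{1-\tanh^2x}{|e^{\mathrm i\vartheta}-\tanh x|^2}\,d(\nu_2-\nu_1)(x)>0.
$$

Indeed, $\operatorname{sech}(x-y)=\operatorname{sech}x\operatorname{sech}y/(1-\tanh x\tanh y)$. We may therefore take $k_x$ in (19) to be a multiple of the reproducing kernel of $H_+$ at $\tanh x$. Then $I-\Pi_X$ projects onto $\mathcal B_XH_+$, where $\mathcal B_X$ is the Blaschke product with zeros $\tanh x$, $x\in X$.

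Divide by $\mathcal B_{X_1}$ and write $\mathcal B_{X_2}/\mathcal B_{X_1}=e^{\mathrm i\psi_n}$. We get $\Pi_1=\Pi_-$, $f_0=1$ and $\Pi_2=1(D_n<0)$, where $D_n=(-\mathrm i\,d/d\vartheta-\psi_n')/n$. Here $\psi_n'/n\to F$ uniformly. The function $F$ is real analytic. It is not identically zero, since its Fourier coefficients are the moments $\int\tanh^{|k|}x\,d(\nu_2-\nu_1)$. Thus $\Pi_2\to1(F>0)$ strongly, and the claim follows from (1).

With $\kappa_2=2$, the choice $\nu_2=2\nu_1$ gives $\theta=1$. Concentrating $\nu_1$ at the target and $\nu_2$ far from it makes $\theta$ arbitrarily small. So the positions of the sites do matter when $\beta=1$.

Last, we consider fields on $\mathbb R^d$ with spectral densities

$$
V_{ij}\prod_{k=1}^d\exp\{-(|\ell_i\omega_k|^\beta+|\ell_j\omega_k|^\beta)/2\}, \tag{21}
$$

where $\beta>1$ and $V$ is a constant real positive definite matrix. For $\beta=2$ this is the isotropic Gaussian convolution model.

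**Theorem 3.** *In model (21), let $Y_i$ be observed on $X_i^1\times\dots\times X_i^d$. Suppose that, in each coordinate $j$, the sets $X_1^j,\dots,X_p^j$ satisfy the assumptions of Theorem 1 with the same $\kappa_2,\dots,\kappa_p$. Then (4) holds for arbitrary targets in $[-L,L]^d$ off the primary grid.*

To see this, use the spectral representation without rescaling. The data space of $Y_i$ is a tensor product $\bigotimes_jH_i^j$. Up to a constant factor, the target is a product $\bigotimes_jk^j$ of unit vectors, which range over a compact subset of $L^2(\mathbb R)$.

The projection $\Pi_i^j$ onto $H_i^j$ converges strongly to the identity. For if $u_n\perp H_i^j$ is a bounded sequence, the Fourier transforms of $u_ne^{-|\ell_i\omega|^\beta/2}$ are locally uniformly bounded entire functions whose number of zeros in $[-L,L]$ tends to infinity. By Hurwitz's theorem, every weak limit of $u_n$ is zero. Taking $u_n=(I-\Pi_i^j)f$ gives the assertion. In particular, $\|(I-\Pi_i^j)k^j\|\to0$.

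Let $v^j$ represent the one-dimensional cokriging error for $k^j$, and put $J_j=\langle Vv^j,v^j\rangle$ and $J=\sum_jJ_j$. Then $J>0$ and $J\to0$. Keeping tensor factors in their natural positions, define

$$
\tilde v=\sum_jv^j\otimes\bigotimes_{l\ne j}k^l.
$$

Since $(Vv^j)_i\perp H_i^j$, the vector $\tilde v$ is orthogonal to all the data in the inner product $\langle V\cdot,\cdot\rangle$. For the same reason, $\langle(Vv^j)_i,k^j\rangle=o(1)J_j^{1/2}$. The cross terms are therefore negligible, and $\langle V\tilde v,\tilde v\rangle=\{1+o(1)\}J$.

On the other hand, the vector with coordinates

$$
v_1=\bigotimes_jk^j-\bigotimes_j(k^j-v_1^j),\qquad v_i=\sum_jv_i^j\otimes\bigotimes_{l\ne j}\Pi_i^lk^l\quad(i\ge2)
$$

is the error of a linear predictor, and $\|v-\tilde v\|=o(J^{1/2})$. Projection onto the orthogonal complement of the data takes $v$ to the cokriging error and fixes $\tilde v$. The cokriging variance is thus $\{1+o(1)\}J$.

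The same argument with $p=1$ applies to kriging. Hence $\mathrm{RE}_n$ is, up to $o(1)$, a weighted average of the one-dimensional efficiencies over the coordinates with $s_j\notin X_1^j$. Each of these tends to the right side of (4), and Theorem 3 follows. ∎

All of these results assume a known covariance function and exact observations, and we have not obtained rates of convergence. Scattered sites in dimension $d\ge2$ remain open, as does a full analogue of Theorem 2 for $\beta\ne2$.
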